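\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\DeclareMathOperator{\re}{Re}

\title{Exact Capacity at High Cognitive Rates for the Non-Degraded Gaussian Cognitive Interference Channel in Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the complex Gaussian cognitive interference channel with a common cognitive message, with cross gains $a\in\Cbb$ and $b>1$. For such gains its capacity region is also that of the classical cognitive interference channel. A new outer bound is derived by coupling the noise of a virtual cognitive receiver to the channel inputs. For every non-degraded channel ($ab\neq1$), Gaussian binning with partial interference pre-cancellation is shown to achieve capacity at all cognitive rates above an explicit threshold, which is at least 14 bits/s/Hz. If the primary power is at least the noise power, there is also a threshold that depends only on the two gains. Two further results need no high SNR assumption. If the cognitive power $P_1$ satisfies $|1+P_1(1-ab)|>|a|$, capacity is determined on an interval ending at the largest cognitive rate. Under a genericity condition, the whole capacity region is determined in a neighborhood of each channel on the boundary of the ``primary decodes cognitive'' regime.
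\end{abstract}

\section{Introduction}

In the cognitive interference channel \cite{DMT}, two transmitter/receiver pairs share a medium, and the cognitive transmitter knows the primary message in advance. It can use this knowledge to relay the primary message and to pre-code its own message against the primary signal \cite{CostaDPC}. In the Gaussian model, the best use of the two options depends on the cross gain $a$ toward the cognitive receiver and the cross gain $b$ toward the primary receiver.

Capacity is known in ``weak interference'', $b\le1$ \cite{WVA,JV}. In ``strong interference'', $b>1$, the sum capacity is known \cite{JV}, but the region is known only in special cases. The outer bound of \cite{MYK} is achieved by superposition coding in the ``very strong interference'' regime \cite{MYK}, and by full interference pre-cancellation in the ``primary decodes cognitive'' regime \cite{RTD}. Choosing between these two schemes at each boundary point gives a larger regime \cite{RKG}. Outer bounds based on the broadcast channel are tight when $b$ is large enough and $a$ is zero or suitably restricted \cite{JV,RTD,Jiang,VV}.

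Rini and Huppert \cite{RH} study the variation in which the primary receiver must decode both messages. In the Gaussian case they prove capacity in the very strong interference and primary decodes cognitive regimes. For all other parameters they determine it to within 1 bit/s/Hz and a factor of two, as \cite{RTD} does for the classical channel. Both papers consider \emph{partial} pre-cancellation, in which the cognitive user gives up some rate so that its codeword is more useful to the primary receiver. Whether this scheme is optimal is left open.

\subsection*{Contributions}

We close the gap left in \cite{RH} in the following cases. Throughout, $b>1$, the powers $P_1,P_2$ are positive, and $a$ may have any phase.

\begin{itemize}
\item \emph{High cognitive rates.} If $ab\ne1$, partial pre-cancellation achieves capacity at every cognitive rate above an explicit threshold, which is at least 14 bits/s/Hz (Th.~\ref{th:explicit}).
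\item \emph{A threshold independent of the powers.} If $ab\neq1$ and $P_2\ge1$, capacity is determined above a threshold that depends only on $(a,b)$ (Th.~\ref{th:uniform}). For fixed gains, the capacity region is thus known exactly outside a strip of bounded width, however large the powers are.
\item \emph{Arbitrary SNR.} If $|1+P_1(1-ab)|>|a|$, capacity is determined on an interval ending at the largest cognitive rate (Th.~\ref{th:arc}). The whole region is determined in a neighborhood of every generic boundary point of the primary decodes cognitive regime (Th.~\ref{th:open}).
\end{itemize}

To our knowledge, no earlier converse is tight on an interval of cognitive rates for arbitrary non-degraded complex gains. We do not determine the low rate part of the region in general.

The achievable schemes are those of \cite{RTD,RH}, and our contribution is the converse. The cognitive rate depends only on the joint law of the cognitive message and the cognitive output. We may therefore correlate the noise with the \emph{inputs}, as long as this law is preserved. A large primary rate makes the primary output hard to predict from the cognitive one, and a transportation inequality turns this unpredictability into a noise with the correlation we need.

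Several ingredients are borrowed. Choosing the joint law of the outputs is Sato's idea \cite{Sato}, and our correlation between the two receiver noises is the one used for multi-antenna wiretap channels \cite{KW}. Talagrand's inequality \cite{Tal} was applied to interference channels by Polyanskiy and Wu \cite{PW}, and transport couplings were used in a relay converse by Bai, Wu and \"Ozg\"ur \cite{BWO}. The virtual receiver is in the spirit of the auxiliary receivers of Gohari and Nair \cite{GN}. We compare it with the true receiver through Costa's entropy power inequality \cite{CostaEPI}.

\subsection*{Paper Organization}

Sec.~\ref{sec:model} defines the channel and the notation. The outer bound is derived in Sec.~\ref{sec:outer}, and the inner bound is evaluated in Sec.~\ref{sec:inner}. Sec.~\ref{sec:cap} proves the capacity results, Sec.~\ref{sec:num} gives examples and Sec.~\ref{sec:concl} concludes. Some numerical estimates are deferred to the Appendix.

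\section{Channel Model}\label{sec:model}

The Gaussian Cognitive InterFerence Channel with a Common Cognitive Message (CIFC-CCM) has outputs
\[
Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,
\]
where $a\in\Cbb$, $b>1$, $Z_j\sim\mathcal N_{\Cbb}(0,1)$, and $X_j$ has average power at most $P_j>0$. The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. The input $X_2$ is a function of $W_2$, and $X_1$ is a function of both messages. Receiver~1 decodes $W_1$ and receiver~2 decodes both. The capacity region $\Cc$ is the closure of the set of rate pairs achievable with vanishing average error probability. Since $b>1$, it is unchanged if receiver~2 decodes only $W_2$ \cite[Sec.~III-B]{RTD}.

Logarithms are natural. For a code of length $n$, signals are random vectors in $\Cbb^n$, with inner product $\ip FG=\frac1n\Ex\sum_iF_i\overline{G_i}$ and norm $\|\cdot\|$. Entropies, mutual informations and divergences are divided by $n$, and $\log\pi e$ is subtracted from each differential entropy. Thus $h(F)\le\log\|F\|^2$. A \emph{standard} vector has i.i.d.\ $\mathcal N_\Cbb(0,1)$ entries. We write $W$ for $W_1$.

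To each code we associate the two quantities
\[
I_1=I(W;Y_1),\qquad I_2=h(Y_2|W)-h(Y_1|W).
\]
Adding deterministic vectors to the inputs changes neither quantity, so we assume $\|X_j\|^2=P_j$. Let $A=X_2/\sqrt{P_2}$, $k=\ip{X_1}{A}$ and $X_0=X_1-kA$. Define
\begin{gather*}
x=\sqrt{P_1-|k|^2},\qquad p=1+x^2,\qquad \lambda=x^2/p,\\
s_1=k+a\sqrt{P_2},\qquad s_2=bk+\sqrt{P_2},\qquad \theta=s_2-bs_1=(1-ab)\sqrt{P_2},\\
\sigma_1^2=p+|s_1|^2,\qquad \sigma_2^2=1+b^2x^2+|s_2|^2 .
\end{gather*}
Then $\|X_0\|=x$ and $\|Y_j\|=\sigma_j$. The noiseless outputs are $S_1=X_0+s_1A$ and $S_2=bX_0+s_2A$. As $W$ is independent of $A$, we have $I_1\le I(W;Y_1|A)\le\log p$. By Fano's inequality, a sequence of reliable codes satisfies, up to vanishing terms,
\begin{equation}\label{eq:fano}
R_1\le I_1,\qquad R_1+R_2\le\min\{\log\sigma_2^2,\ \log\sigma_1^2+I_2\}.
\end{equation}
The last bound follows from $I(W_1;Y_1)+I(W_2;Y_2|W_1)=h(Y_1)+I_2$.

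We will compare the code with a binning scheme that has pre-cancellation coefficient $t\in\Cbb$. For $x>0$, put $m=(x^2+|t|^2)^{1/2}$ and introduce the orthonormal pair
\[
U=(X_0+tA)/m,\qquad V=(xA-\bar tX_0/x)/m .
\]
Then $A=u_0U+c_0V$ and $S_j=u_jU+c_jV$, where
\begin{align*}
mu_0&=\bar t,& mu_1&=x^2+s_1\bar t,& mu_2&=bx^2+s_2\bar t,\\
mc_0&=x,& mc_1&=x(s_1-t),& mc_2&=x(s_2-bt).
\end{align*}
We abbreviate $c=c_1$, $\nu=1+|c|^2$ and $\nu_2=1+|c_2|^2$, and set
\begin{equation}\label{eq:r}
r_1=\log\frac{\sigma_1^2c_0^2}{\nu},\qquad r_2=\log\frac{\nu_2}{\nu},\qquad
\phi_0=\frac{\bar u_0}{c_0\bar u_1},\qquad \phi_2=\frac{c_2\bar u_2}{\nu_2\bar u_1}.
\end{equation}
A pair $(t,\mu)$ with $\mu>0$ is \emph{stationary} if $u_1\ne0$ and
\begin{equation}\label{eq:stat}
\phi_0+\mu\phi_2=(1+\mu)c/\nu .
\end{equation}

\section{Outer Bounds}\label{sec:outer}

In this section we fix an arbitrary code with $x>0$ and give conditions under which $I_1+\mu I_2\le r_1+\mu r_2$. We begin with three lemmas.

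\begin{lem}{\bf Gaussian Coupling}\label{lem:coupling}

Let $F$ have finite second moment, a conditional density given a random variable $\Theta$, and finite $h(F|\Theta)$. Then there is a standard vector $G$, a function of $(F,\Theta)$ and independent of $\Theta$, such that $\re\ip GF\ge e^{h(F|\Theta)/2}$.
\end{lem}

\begin{proof}
Talagrand's inequality \cite{Tal} states that the Knothe--Rosenblatt map couples a density $q$ on $\mathbb R^d$ with $\mathcal N(0,I)$ at mean squared distance at most $2D(q\|\mathcal N(0,I))$. This map is built from conditional distribution functions, so it is measurable in a parameter. Apply it to the law of $\beta F$ given $\Theta$. In our normalization this gives
\[
\|\beta F-G\|^2\le\beta^2\|F\|^2-1-\log\beta^2-h(F|\Theta).
\]
Expand the left side and take $\beta=e^{-h(F|\Theta)/2}$.
\end{proof}

\begin{lem}{\bf Changing the Noise Level}\label{lem:noise}

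For $\tau>0$ let $Y^\tau=S_1+\sqrt\tau Z_1$ and $f(\tau)=h(Y^\tau|W)$. Then $e^f$ is concave and $f'(\tau)=\|\Ex[Z_1|Y^\tau,W]\|^2/\tau$. Moreover,
\begin{align}
f(\tau')-f(\tau)&\le\log\big(1+(\tau'-\tau)f'(\tau)\big), &&\tau'>\tau,\label{eq:tangent}\\
I_1&\le I(W;Y^\tau)+f(\tau)-f(1)-\log\frac{\sigma_1^2+\tau-1}{\sigma_1^2}, &&\tau>1.\label{eq:epi}
\end{align}
\end{lem}

\begin{proof}
For each value of $W$, the entropy power of $Y^\tau$ is concave in $\tau$ \cite{CostaEPI}. The function $e^f$ is a geometric mean of these functions, so it is concave too, and \eqref{eq:tangent} follows. The formula for $f'$ is de Bruijn's identity. Finally, the entropy power inequality gives $e^{h(Y^\tau)}\ge e^{h(Y_1)}+\tau-1$. Together with $e^{h(Y_1)}\le\sigma_1^2$, this yields \eqref{eq:epi}.
\end{proof}

The next lemma bounds the rate of a receiver that is close to one for which $t$ is Costa's coefficient. The perturbation $E$ may depend on the inputs.

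\begin{lem}{\bf The Virtual Receiver}\label{lem:virtual}

Let $u_1\neq0$, $M>0$ and $T>0$. Let $Z^\circ=Z'+\sqrt TZ''$, where $Z'$ is a multiple of a standard vector independent of $(W_1,W_2)$, and $Z''$ is standard and independent of $(W_1,W_2,Z',E)$. Put
\[
\eta^\circ=M\phi_0V+Z^\circ,\qquad Y^\circ=u_1U+\eta^\circ,\qquad Y'=Y^\circ+E .
\]
If $\|\eta^\circ\|^2=M$ and $\|Y'\|=\|Y^\circ\|$, then, with $\sigma^2=|u_1|^2+M$,
\[
I(W;Y')\le\log\frac{\sigma^2c_0^2}{M}+\frac2M\re\ip{E}{u_1U}+\frac{\|E\|^2}{T}.
\]
\end{lem}

\begin{proof}
We have $\ip{Y^\circ}A=c_0\phi_0\sigma^2$ and $A=c_0\bar\phi_0Y^\circ+c_0(V-\bar\phi_0\eta^\circ)$. Let $\Gamma=Y^\circ-\ip{Y^\circ}AA$. Then
\[
v_Z:=\|Z^\circ\|^2=M(1-M|\phi_0|^2),\qquad v_\Gamma:=\|\Gamma\|^2=\sigma^2c_0^2v_Z/M ,
\]
and substituting for $A$ gives
\begin{equation}\label{eq:score}
\frac{\Gamma}{v_\Gamma}-\frac{Z^\circ}{v_Z}=\frac{Y^\circ}{\sigma^2}-\frac{\eta^\circ}{M}=\beta Y^\circ+\frac{u_1U}{M},
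\qquad \beta:=\frac1{\sigma^2}-\frac1M=\frac1{v_\Gamma}-\frac1{v_Z}.
\end{equation}

First, $h(Y'|A)\le\log\|\Gamma+E\|^2\le\log v_\Gamma+\|\Gamma+E\|^2/v_\Gamma-1$.

Next, condition on the messages. The laws of $Z^\circ+E$ and $Z^\circ$ are mixtures, over the same pair $(Z',E)$, of Gaussians of variance $T$ whose means differ by $E$. By convexity, their divergence is at most $\|E\|^2/T$ on average. The second law is white Gaussian with variance $v_Z$, so
\[
h(Y'|W_1,W_2)\ge\log v_Z+\|Z^\circ+E\|^2/v_Z-1-\|E\|^2/T .
\]

Since $W$ is independent of $A$, we have $I(W;Y')\le h(Y'|A)-h(Y'|W_1,W_2)$. By \eqref{eq:score}, this is at most the claimed bound plus $\beta(2\re\ip E{Y^\circ}+\|E\|^2)$. The extra term vanishes because $\|Y'\|=\|Y^\circ\|$.
\end{proof}

\begin{thm}{\bf A Weighted Outer Bound for the Gaussian CIFC-CCM}\label{th:outer}

Let $(t,\mu)$ be stationary, let $M>\nu$, and let $0<N\le1$ satisfy $N|c_2|^2>|c|^2$. Define
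\[
\nu_N=N+|c|^2,\quad \Delta=M\phi_0-c,\quad g^2=\frac{N|c_2|^2-|c|^2}{\nu_N\nu_2},\quad T_0=M-\nu_N-\frac{|\Delta|^2}{g^2}.
\]
Suppose that one of the following conditions holds:
\begin{itemize}
\item[(A)] $N<1$, $\ \frac1M+\frac{\mu}{\nu_N}=\frac{1+\mu}{\nu}$, $\ T_0>0$ and $|\Delta|^2/T_0\le\mu g^2$;
\item[(B)] $N=1$, $\ T_0>0$ and $(1-\nu/M)|c|^2+\nu|\Delta|^2/T_0\le\mu(1-\nu/\nu_2)$;
\item[(C)] $N=1$, $\ c\ne0$, $\ M\ge89\nu$, $\ M|\phi_0|\le|c|$ and $(1+15\nu/M)|c|^2\le\mu(1-\nu/\nu_2)$.
\end{itemize}
Then $I_1+\mu I_2\le r_1+\mu r_2$.
\end{thm}

\begin{proof}
\emph{Step 1: a Gaussian vector extracted from the primary output.}
The quantities $I_1$ and $I_2$ do not depend on the joint law of the noises. Take
\[
Z_2=\bar\varrho Z_1+\sqrt{1-|\varrho|^2}\,Z_3,\qquad \varrho=\frac{c}{\sqrt Nc_2},
\]
with $Z_3$ a fresh standard vector, and note that $|\varrho|<1$. Let $\eta=cV+\sqrt NZ_1$ and $\eta_2=c_2V+Z_2$. Then $\|\eta\|^2=\nu_N$ and $\ip\eta{\eta_2}=c\nu_2/c_2$. We can therefore write $\eta_2=\kappa\eta+\sqrt v\,G^\circ$, where $G^\circ$ is a unit vector orthogonal to $\eta$ and
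\[
\bar\kappa=\frac{c\nu_2}{c_2\nu_N},\qquad v=\frac{\nu_2}{\nu_N}N(1-|\varrho|^2),\qquad
\gamma:=\ip{G^\circ}V=\frac{c_2\sqrt v}{\nu_2},\qquad|\gamma|=g .
\]

Apply Lem.~\ref{lem:coupling} to $Y_2$ given $(Y^N,W)$ to obtain $G$, and put
\[
D=(G-G^\circ)/\gamma,\qquad \chi=\ip D\eta .
\]
Both $G$ and $G^\circ$ are orthogonal to $Y^N=u_1U+\eta$, so $\ip D{u_1U}=-\chi$. Since $h(Y^N|Y_2,W)\ge\log(N(1-|\varrho|^2))$, we have
\[
h(Y_2|W)-f(N)-\log\frac{\nu_2}{\nu_N}\le h(Y_2|Y^N,W)-\log v\le\frac{2\re\ip G{Y_2}}{\sqrt v}-2 .
\]
Substituting $Y_2=\sqrt vG^\circ+(\kappa-u_2/u_1)\eta+(u_2/u_1)Y^N$ gives
\begin{equation}\label{eq:primary}
h(Y_2|W)-f(N)-\log\frac{\nu_2}{\nu_N}\le-g^2\|D\|^2+2\re\Big[\Big(\frac c{\nu_N}-\phi_2\Big)\chi\Big].
\end{equation}

\emph{Step 2: the combined inequality.}
Let $\tau=1+M-\nu$, so that $|u_1|^2+M=\sigma_1^2+\tau-1$. In each case we will construct $Y'=Y^\circ+E$ as in Lem.~\ref{lem:virtual}, in such a way that $(W,Y')$ has the law of $(W,Y^\tau)$. Define $\Omega$ by $\ip E{u_1U}=-\Delta\chi+\Omega$. Combine \eqref{eq:epi} with Lem.~\ref{lem:virtual}, add $\mu$ times \eqref{eq:primary}, and use \eqref{eq:stat}. The excess $\mathcal E=I_1+\mu I_2-r_1-\mu r_2$ then satisfies
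\begin{equation}\label{eq:master}
\mathcal E\le\Phi+2\Big(\frac1M+\frac\mu{\nu_N}-\frac{1+\mu}\nu\Big)\re(c\chi)-\mu g^2\|D\|^2+\frac{\|E\|^2}T+\frac{2\re\Omega}M,
\end{equation}
where
\[
\Phi=f(\tau)-f(1)-\log\frac M\nu+\mu\Big(f(N)-f(1)-\log\frac{\nu_N}\nu\Big).
\]

In cases (A) and (B), take $T=T_0$, a fresh standard vector $Z''$, and
\[
Y'=Y^N+(\Delta/\gamma)G+\sqrt TZ'' .
\]
The pair $(W,Y')$ has the required law because $G$ is independent of $(Y^N,W)$. Let $Y^\circ$ be the same expression with $G^\circ$ in place of $G$. Its coefficient on $V$ is $c+\Delta=M\phi_0$, and $\|Y^\circ-u_1U\|^2=\nu_N+|\Delta|^2/g^2+T=M$. Hence Lem.~\ref{lem:virtual} applies, with $E=\Delta D$ and $\Omega=0$.

\emph{Step 3: case (A).}
The weights $\frac{\nu}{(1+\mu)M}$ and $\frac{\mu\nu}{(1+\mu)\nu_N}$ sum to one, and the corresponding average of $\tau$ and $N$ is one. By concavity of $e^f$,
\[
\frac{e^{f(1)}}\nu\ge\frac1{1+\mu}\,\frac{e^{f(\tau)}}M+\frac\mu{1+\mu}\,\frac{e^{f(N)}}{\nu_N}.
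\]
The inequality of arithmetic and geometric means now gives $\Phi\le0$. The term in $\chi$ vanishes, so $\mathcal E\le(|\Delta|^2/T_0-\mu g^2)\|D\|^2\le0$.

\emph{Step 4: case (B).}
From now on $N=1$, so $\nu g^2=1-\nu/\nu_2$. Let $\epsilon=\nu/M$ and
\[
\omega=\frac{2\re(c\chi)+|c|^2\|D\|^2}{2\nu},\qquad\text{so that}\qquad \|\eta+cD\|^2=\nu(1+2\omega).
\]
As $G^\circ$ is orthogonal to $\eta$, the vector $G^\circ/\gamma$ equals $V-\bar cZ_1$ plus a multiple of $Z_3$. Thus $\eta+cD-\nu Z_1$ is a linear combination of $G$ and $Z_3$, each of which is independent of $(Y_1,W)$. It follows that
\begin{equation}\label{eq:fisher}
\Ex[\eta+cD|Y_1,W]=\nu\,\Ex[Z_1|Y_1,W],\qquad f'(1)\le(1+2\omega)/\nu .
\end{equation}
By \eqref{eq:tangent}, $\Phi\le2(1-\epsilon)\omega$. The terms in $\chi$ cancel in \eqref{eq:master}, which leaves
\[
\nu\mathcal E\le\big[(1-\epsilon)|c|^2+\nu|\Delta|^2/T_0-\mu\nu g^2\big]\|D\|^2\le0 .
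\]

\emph{Step 5: case (C).}
Here we first add independent noise and then couple a second time. Let $Y_+=Y_1+\sqrt\nu Z_4$, with $Z_4$ a fresh standard vector. Apply Lem.~\ref{lem:coupling} to $Z_4$ given $(Y_+,W)$ to obtain $H$. Define
\[
F=\frac{\sqrt\nu Z_4+\eta}{\sqrt{2\nu}},\qquad H^\circ=\frac{\sqrt\nu Z_4-\eta}{\sqrt{2\nu}},\qquad
d=\frac{cD}{\sqrt{2\nu}},\qquad \zeta_+=\Ex[Z_1|Y_+,W].
\]
The vectors $F$ and $H^\circ$ are orthonormal. Also $\ip dF=c\chi/(2\nu)$ and $\omega=2\re\ip dF+\|d\|^2$.

Given $(Y_+,W)$, both $\sqrt\nu Z_4$ and $\eta+cD$ have conditional mean $\nu\zeta_+$. For the first vector, condition on the messages and on the total noise $Z_1+\sqrt\nu Z_4$. For the second, use \eqref{eq:fisher}. Therefore
\[
B_1=F+d-\sqrt{2\nu}\,\zeta_+\qquad\text{and}\qquad B_2=H-H^\circ+d
\]
have zero conditional mean, and so they are orthogonal to $\zeta_+$. This gives
\begin{equation}\label{eq:B}
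f'(1+\nu)=\|\zeta_+\|^2=\frac{1+\omega-\|B_1\|^2}{2\nu},\qquad
\ip HF=-\ip dF+\ip{B_2}{B_1-d}.
\end{equation}

By \eqref{eq:tangent} and \eqref{eq:fisher}, $f(1+\nu)-f(1)\le\log(2+2\omega)$. A second application of \eqref{eq:tangent}, from $1+\nu$ to $\tau$, yields
\begin{equation}\label{eq:PhiC}
\Phi\le2(1-\epsilon)\omega-(1-2\epsilon)\|B_1\|^2 .
\end{equation}
Moreover, $h(Z_4|Y_+,W)=f(1)-f(1+\nu)$ and $\sqrt2Z_4=F+H^\circ$. The choice of $H$ thus guarantees
\[
\re\ip H{F+H^\circ}\ge(1+\omega)^{-1/2}\ge1-\omega/2 .
\]
With \eqref{eq:B}, we obtain
\[
\|B_2-d\|^2=\|H-H^\circ\|^2\le\omega+2\re\ip HF=\|d\|^2+2\re\ip{B_2}{B_1-d}.
\]
This simplifies to $\|B_2\|^2\le2\re\ip{B_2}{B_1}$. Hence $\|B_2\|\le2\|B_1\|$.

Now let $\alpha=-\sqrt{2\nu}\,\Delta/c$ and $T=M-2\nu-|\alpha|^2$. Since $|\Delta|\le2|c|$, we have $|\alpha|^2\le8\nu$ and $T\ge M-10\nu>0$. With $Z''$ fresh, take
\[
Y'=Y_++\alpha H+\sqrt TZ'',\qquad Y^\circ=Y_++\alpha H^\circ+\sqrt TZ'' .
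\]
As $\alpha\ip{H^\circ}V=\Delta$, these vectors meet the requirements of Step 2, with $E=\alpha(B_2-d)$. The vector $E$ is orthogonal to $Y_+=u_1U+\sqrt{2\nu}F$. So $\ip E{u_1U}=(2\nu\Delta/c)\ip HF$, and \eqref{eq:B} gives $\Omega=(2\nu\Delta/c)\ip{B_2}{B_1-d}$.

Using $\|B_2\|\le2\|B_1\|$ and $\epsilon\le1/89$, we find
\begin{align*}
&-(1-2\epsilon)\|B_1\|^2+\frac{2\re\Omega}M+\frac{\|E\|^2}T\\
&\qquad\le-(1-2\epsilon)\|B_1\|^2+16\epsilon\|B_1\|(\|B_1\|+\|d\|)+9.1\epsilon(2\|B_1\|+\|d\|)^2\\
&\qquad\le-0.38\|B_1\|^2+53\epsilon\|B_1\|\|d\|+9.1\epsilon\|d\|^2\ \le\ 30\epsilon\|d\|^2 .
\end{align*}
Insert this and \eqref{eq:PhiC} in \eqref{eq:master}. The terms in $\chi$ cancel as before, and
\[
\nu\mathcal E\le\big[(1+15\epsilon)|c|^2-\mu\nu g^2\big]\|D\|^2\le0 .\qedhere
\]
\end{proof}

\section{Inner Bounds}\label{sec:inner}

We use two known schemes \cite[Sec.~4]{RH}, \cite{RTD}. When $X_1$ is a function of $(U,X_2)$, binning achieves
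\begin{align*}
R_1&\le\min\{I(U;Y_1)-I(U;X_2),\ I(X_1;Y_2|X_2)\},\\
R_1+R_2&\le\min\{I(X_1,X_2;Y_2),\ I(U;Y_1)+I(X_2;Y_2|U)\}.
\end{align*}
Superposition coding achieves $R_1\le\min_jI(X_1;Y_j|X_2)$ and $R_1+R_2\le\min_jI(X_1,X_2;Y_j)$.

Take $X_0$ and $A$ to be independent Gaussians, with $U$ as in Sec.~\ref{sec:model}. Since $b>1$, the two regions become
\begin{align}
R_1&\le r_1,& R_1+R_2&\le\min\{\log\sigma_2^2,\ \log\sigma_1^2+r_2\},\label{eq:bin}\\
R_1&\le\log p,& R_1+R_2&\le\min\{\log\sigma_2^2,\ \log\sigma_1^2\}.\label{eq:sup}
\end{align}
Let $\Gc$ be the closure of the union of these regions over all $k,t\in\Cbb$ with $|k|^2<P_1$, where in \eqref{eq:bin} we require $r_1>0$. Then $\Gc\subseteq\Cc$.

To optimize \eqref{eq:bin}, write $t=\lambda s_1+x\sigma_1z/p$. The value $z=0$ is full pre-cancellation. Direct computation gives $m^2\nu=\lambda\sigma_1^2(1+|z|^2)$ and
\begin{equation}\label{eq:z}
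r_1=\log\frac p{1+|z|^2},\qquad
e^{r_2}=1+\frac{|p\theta+bs_1-bx\sigma_1z|^2-|s_1-x\sigma_1z|^2}{p\sigma_1^2(1+|z|^2)} .
\end{equation}
Let $w=b(p\theta+bs_1)-s_1$ and
\[
Q_0=\frac{|p\theta+bs_1|^2-|s_1|^2}{p\sigma_1^2},\qquad Q_1=\frac{x|w|}{p\sigma_1},\qquad Q_2=(b^2-1)\lambda .
\]
Expanding $Q_0$ shows that
\begin{equation}\label{eq:Pi}
\sigma_1^2(1+Q_0)=\sigma_2^2+\lambda\Pi(k),\qquad \Pi(k):=p|\theta|^2-(b^2-1)\sigma_1^2 .
\end{equation}

Suppose that $x>0$ and $Q_0>0$. Then $w\ne0$ and $Q_1>0$. Among all $z$ with $|z|=y$, the choice $z=-yw/|w|$ maximizes $r_2$. We denote the corresponding coefficient by $t(y)$. It gives
\[
e^{r_2}=1+Q(y),\qquad Q(y)=\frac{Q_0+2Q_1y+Q_2y^2}{1+y^2},\qquad
Q'(y)=2\,\frac{Q_1(1-y^2)+(Q_2-Q_0)y}{(1+y^2)^2}.
\]
So $Q$ increases up to the unique positive zero $\hat y$ of $Q'$, where it attains its maximum.

\begin{lem}{\bf Optimal Partial Pre-Cancellation}\label{lem:path}

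Let $x>0$ and $Q_0>0$. Then $\sigma_1^2(1+Q(\hat y))\ge\sigma_2^2$. If $0<y<\hat y$ and $u_1\neq0$ at $t(y)$, then $(t(y),\mu(y))$ is stationary, where
\[
\mu(y)=\frac{2y(1+Q(y))}{(1+y^2)Q'(y)} .
\]
\end{lem}

\begin{proof}
We have $\nu\le\sigma_1^2$, $\nu_2=\sigma_2^2-|u_2|^2$ and $\inf_t|u_2|=0$. Hence $1+Q(\hat y)=\sup_t\nu_2/\nu\ge\sigma_2^2/\sigma_1^2$.

At $t(y)$, the angular derivative of $r_1+\mu r_2$ in $z$ vanishes by the choice of phase, and the radial derivative vanishes by the choice of $\mu$. Replace $V$ by the normalization of $V-\bar\beta U$, for small $\beta\in\Cbb$. Up to a phase, this is a smooth change of $t$, and to first order it replaces each $c_j$ by $c_j-\beta u_j$. Therefore
\[
u_0/c_0+\mu\bar c_2u_2/\nu_2=(1+\mu)\bar cu_1/\nu .
\]
Dividing by $u_1$ and conjugating gives \eqref{eq:stat}.
\end{proof}

We call $y\in(0,\hat y)$ \emph{certified} if Th.~\ref{th:outer} applies to $(t(y),\mu(y))$ for some $M$ and $N$. We call a code \emph{covered} if all nonnegative pairs satisfying \eqref{eq:fano} lie in $\Gc$. If $R^*\ge0$ and every code with $I_1>R^*$ is covered, then $\Cc$ and $\Gc$ coincide on $\{R_1>R^*\}$, because $\Gc$ is closed.

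\begin{lem}{\bf Matching the Bounds}\label{lem:match}

Consider a code with $x>0$ and $Q_0>0$, and define $y\ge0$ by $p/(1+y^2)=e^{I_1}$. The code is covered in each of the following cases:
\begin{itemize}
\item[(i)] $\sigma_1^2(1+Q(y'))\ge\sigma_2^2$ for some $y'\in[0,y]$, as happens when $y\ge\hat y$;
\item[(ii)] every $y'>y$ sufficiently close to $y$ is certified.
\end{itemize}
\end{lem}

\begin{proof}
In case (i), the region \eqref{eq:bin} for $t(y')$ contains the region \eqref{eq:fano}. In case (ii), $I_1>r_1$ at $t(y')$, so Th.~\ref{th:outer} forces $I_2\le\log(1+Q(y'))$. Let $y'$ decrease to $y$ and use \eqref{eq:bin} with $t(y)$.
\end{proof}

\begin{rem}\label{rem:known}
For $b>1$, the outer bound that gives the Gaussian capacity results of \cite{RH} is the union over $k\in[0,\sqrt{P_1}]$ of the regions $R_1\le\log p$, $R_1+R_2\le\log\sigma_2^2$. Its boundary point with parameter $k$ is achieved by \eqref{eq:sup} if $\sigma_1\ge\sigma_2$, and by \eqref{eq:bin} with $z=0$ if $\Pi(k)\ge0$ \cite{RKG}. The primary decodes cognitive regime is defined by $\Pi(0)\ge0$ and $\Pi(\sqrt{P_1})\ge0$.
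\end{rem}

\section{Capacity Results}\label{sec:cap}

\subsection{High Cognitive Rates}

The following lemma is proved in the Appendix by checking conditions (B) and (C).

\begin{lem}{\bf Certification at High Rates}\label{lem:high}

Suppose that $x>0$ and
\begin{equation}\label{eq:good}
p|\theta|\ge21\,b\,\sigma_1 .
\end{equation}
Then $Q_0>0$, and every $y\in(0,\hat y)$ with $p/(1+y^2)\ge2^{14}$ is certified.
\end{lem}

By Lem.~\ref{lem:match}, every code that satisfies \eqref{eq:good} and $I_1>\log2^{14}$ is therefore covered.

\begin{thm}{\bf Capacity Above an Explicit Cognitive Rate}\label{th:explicit}

Let $b>1$, $a\in\Cbb$, $ab\ne1$ and $P_1,P_2>0$. Then $\Cc$ and $\Gc$ coincide on $\{R_1>R^*\}$, where
\[
R^*=\log\max\left\{2^{14},\ \frac{21\,b\sqrt{1+(\sqrt{P_1}+|a|\sqrt{P_2})^2}}{|1-ab|\sqrt{P_2}}\right\}.
\]
The binning regions \eqref{eq:bin} alone achieve this part of $\Cc$.
\end{thm}

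\begin{proof}
We have $p\ge e^{I_1}$ and $\sigma_1^2\le1+(\sqrt{P_1}+|a|\sqrt{P_2})^2$. A code with $I_1>R^*$ thus satisfies \eqref{eq:good} and is covered. Only \eqref{eq:bin} is used in Lem.~\ref{lem:match}.
\end{proof}

This threshold grows with $P_1$. To remove the dependence, we show that a high rate code violating \eqref{eq:good} is outperformed by binning with a different input correlation.

\begin{thm}{\bf Capacity Outside a Strip of Bounded Width}\label{th:uniform}

For every $b>1$ and $a\in\Cbb$ with $ab\ne1$, there is a constant $K=K(a,b)$ with the following property. If $P_1P_2\ge K$, or if $P_2\ge1$, then $\Cc$ and $\Gc$ coincide on $\{R_1>\log(1+K)\}$.
\end{thm}

\begin{proof}
All implied constants depend only on $(a,b)$, and $K\ge2^{14}$ is taken large in terms of $(a,b)$. Consider a code with $I_1>\log(1+K)$. Then $P_1>K$, so $P_1P_2\ge K$ under either hypothesis. We may assume that the code violates \eqref{eq:good}.

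Let $\Lambda=\sqrt{P_1/P_2}$. Since $\sigma_1\le2\sqrt{P_1}+|a|\sqrt{P_2}$, we have
\[
K<p<\frac{21b\sigma_1}{|\theta|}\le\frac{21b(2\Lambda+|a|)}{|1-ab|}.
\]
For large $K$ this forces $\Lambda\ge\max\{1,|a|\}$. Put $L=63b/|1-ab|$. Then $21b\sigma_1/|\theta|\le L\Lambda$ for every value of $k$, and our code has $p\le L\Lambda$. Moreover $P_1\ge\Lambda\sqrt K$, so that, uniformly in $k$,
\begin{equation}\label{eq:asym}
\sigma_1^2=P_1\big(1+O(1/\Lambda)\big),\qquad\sigma_2^2=P_1\big(b^2+O(1/\Lambda)\big),\qquad|\theta|/\sigma_1=O(1/\Lambda).
\end{equation}

Let $\zeta=\Ex[Z_1|Y_1,W]$ and $J=\|\zeta\|^2=f'(1)\le 1$. We have $J>0$ because $\ip\zeta{Y_1}=1$. Use Lem.~\ref{lem:noise} with $\tau=1+1/J$, together with $I(W;Y^\tau)\le\log(1+x^2/\tau)$. This gives $e^{I_1}\le2(1+pJ)$, and hence
\begin{equation}\label{eq:J}
J\ge e^{I_1}/(4L\Lambda).
\end{equation}

Next take $Z_2=Z_1/b+\sqrt{1-b^{-2}}Z_3$, and let $A'=A-\bar s_1Y_1/\sigma_1^2$. Up to a function of $(Y_1,W)$, the output $Y_2$ equals
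\[
\theta A'-(b-1/b)(Z_1-\zeta)+\sqrt{1-b^{-2}}Z_3 .
\]
Here $\|Z_1-\zeta\|^2=1-J$ and $\|\theta A'\|^2=|\theta|^2p/\sigma_1^2=O(1/\Lambda)$. The cross term satisfies
\[
|\ip{\theta A'}{Z_1-\zeta}|\le|\theta|/\sigma_1+\|\theta A'\|\sqrt J .
\]
Since $I_2\le h(Y_2|Y_1,W)-\log(1-b^{-2})$, we get
\[
e^{I_2}\le b^2-(b^2-1)J+O\big(1/\Lambda+\sqrt{J/\Lambda}\big)\le b^2-\tfrac12(b^2-1)J+O(1/\Lambda).
\]
With \eqref{eq:asym} and \eqref{eq:J}, this becomes
\begin{equation}\label{eq:bad}
\sigma_1^2e^{I_2}\le P_1\Big[b^2-\frac{(b^2-1)e^{I_1}}{8L\Lambda}+O(1/\Lambda)\Big].
\end{equation}

Now choose $k'$ with $p'=32L\Lambda$, where primes mark quantities evaluated at $k'$. This is possible once $\sqrt K\ge32L$. Condition \eqref{eq:good} holds at $k'$, so $Q_0'$ and $Q_1'$ are positive. Use the coefficient $t(y)$ at $k'$, with $p'/(1+y^2)=e^{I_1}$. Then $r_1'=I_1$ and
\[
e^{r_2'}\ge1+(b^2-1)\Big(1-\frac1{p'}\Big)\Big(1-\frac{e^{I_1}}{p'}\Big)\ge b^2-\frac{(b^2-1)e^{I_1}}{16L\Lambda}.
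\]
By \eqref{eq:asym}, the exponential of the sum rate in \eqref{eq:bin} is at least
\[
P_1\Big[b^2-\frac{(b^2-1)e^{I_1}}{16L\Lambda}-O(1/\Lambda)\Big].
\]
As $e^{I_1}>K$, this exceeds the right side of \eqref{eq:bad} when $K$ is large. The code is covered.
\end{proof}

\subsection{Capacity at Arbitrary SNR}

Condition (A) applies at any SNR, provided that the pre-cancellation is nearly complete.

\begin{lem}{\bf Certification Near Full Pre-Cancellation}\label{lem:small}

Fix a compact set of tuples $(a,b,P_1,P_2,k)$ on which $b>1$, $|k|^2\le P_1$ and $Q_0>0$. There are $\delta,\delta'>0$ such that, for each tuple with $x>0$, every $y\in(0,\delta x]$ is certified and satisfies $Q(y)\ge Q_0+\delta'xy$.
\end{lem}

\begin{proof}
All estimates are uniform on the compact set. There $|w|$ is bounded away from zero, so $Q_1$ is at least a constant times $x$. For small $\delta$ we thus have $Q'\ge\delta'x$ on $[0,\delta x]$. It follows that $y<\hat y$, $Q(y)\ge Q_0+\delta'xy$ and $\mu=O(y/x)=O(\delta)$.

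For $\delta\le1/2$, the number $mu_1=\lambda\sigma_1(\sigma_1+s_1\bar z/x)$ has modulus at least $\lambda/2$, while $mu_2=O(\lambda)$. So $u_1\ne0$ and $\phi_2=O(1)$. Also $|c_2|^2-|c|^2=\nu Q(y)\ge Q_0$ and $|c_j|\le\sigma_j$. We can therefore fix $N<1$ for which $g^2$ is bounded below by a positive constant.

Define $M$ by the equality in (A). For small $\delta$ we have $M>\nu$ and $M=\nu+O(\mu)$. By \eqref{eq:stat},
\[
\Delta=M\mu(c/\nu_N-\phi_2)=O(\mu).
\]
Hence $T_0\ge1-N-O(\mu^2)$ and $|\Delta|^2/T_0=O(\mu^2)$. Condition (A) holds once $\delta$ is small.
\end{proof}

\begin{thm}{\bf Capacity on an Interval of Cognitive Rates}\label{th:arc}

Let $b>1$, $P_1,P_2>0$ and $|1+P_1(1-ab)|>|a|$. Then there is $\varepsilon>0$ such that $\Cc$ and $\Gc$ coincide on $\{R_1>\log(1+P_1)-\varepsilon\}$.
\end{thm}

\begin{proof}
The hypothesis says that $Q_0>0$ at $k=0$. Apply Lem.~\ref{lem:small} to a closed disc of values of $k$ around zero. A code with $I_1>\log(1+P_1)-\varepsilon$ has $|k|^2\le\varepsilon(1+P_1)$ and $y^2\le e^\varepsilon-1$, with $y$ as in Lem.~\ref{lem:match}. For small $\varepsilon$, its $k$ lies in the disc and $y<\delta x$. It is covered by Lem.~\ref{lem:match}(ii).
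\end{proof}

\begin{thm}{\bf Capacity Beyond the ``Primary Decodes Cognitive'' Regime}\label{th:open}

Consider a channel with $b>1$ and $P_1,P_2>0$ in the primary decodes cognitive regime. Assume that $\sigma_1\ne\sigma_2$ at each $k\in\{0,\sqrt{P_1}\}$ for which $\Pi(k)=0$. Then $\Cc=\Gc$ for all channels in a neighborhood of $(a,b,P_1,P_2)$ in $\Cbb\times\mathbb R^3$.
\end{thm}

\begin{proof}
By convexity, $\Cc$ is the closure of its part with $R_1>0$, so it suffices to cover the codes with $I_1>0$. Suppose that a sequence of channels converges to the given one and that each has an uncovered code with $I_1>0$. Passing to a subsequence, the parameters $k$ of these codes converge to some $k_\infty$.

For the limiting channel, $\Pi(0)\ge0$ forces $\theta\ne0$, so $\Pi$ is strictly concave on $[0,\sqrt{P_1}]$. It is thus nonnegative on this interval and positive in its interior. In each of the following cases the codes are eventually covered, which is a contradiction.

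\emph{Case 1: $k_\infty\notin[0,\sqrt{P_1}]$.} Replace $k$ by $|k|$. This preserves $p$ and increases $\sigma_2^2$ by $2b\sqrt{P_2}(|k|-\re k)$, which has a positive limit. Also $\liminf\Pi(|k|)\ge0$. By \eqref{eq:Pi}, the region \eqref{eq:bin} with parameter $|k|$ and $z=0$ eventually contains \eqref{eq:fano}.

\emph{Case 2: $\Pi(k_\infty)>0$, or $\sigma_1>\sigma_2$ at $k_\infty$.} Use \eqref{eq:bin} with $z=0$, or \eqref{eq:sup}, respectively.

\emph{Case 3: $\Pi(k_\infty)=0$ and $\sigma_1<\sigma_2$ at $k_\infty$.} By \eqref{eq:Pi}, $Q_0>0$ at the limit. Apply Lem.~\ref{lem:small} to a compact neighborhood of the limiting tuple. Eventually,
\[
\sigma_1^2(1+Q(\delta x))-\sigma_2^2\ge x^2\big(\Pi(k)/p+\delta\delta'\big)>0 .
\]
Lem.~\ref{lem:match}(i) applies if $y\ge\delta x$, and Lem.~\ref{lem:match}(ii) applies if $y<\delta x$.
\end{proof}

\section{Numerical Examples}\label{sec:num}

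Let $a=i/2$ and $b=2$, so that $|\theta|^2=2P_2$. For real $k\ge0$ we have $\sigma_1^2=1+P_1+P_2/4<\sigma_2^2$. The superposition condition of Rem.~\ref{rem:known} therefore never holds.

For $P_1=2^{20}$ and $P_2=1$, we also have $\Pi=2p-3\sigma_1^2<0$ for every $k$. Neither condition of Rem.~\ref{rem:known} holds at any point of the outer bound. Th.~\ref{th:explicit} gives the exact capacity boundary for all cognitive rates from $14.9$ bits/s/Hz up to the maximum, which is about $20$ bits/s/Hz.

For $P_1=1$, the primary decodes cognitive regime is $P_2\ge4.8$. Th.~\ref{th:open} gives the whole capacity region for $P_2$ in an interval below $4.8$, and for nearby complex gains. Finally, $|1+P_1(1-i)|>1/2$ for every $P_1$, so Th.~\ref{th:arc} applies to these gains at all powers.

\section{Conclusion}\label{sec:concl}

We derived an outer bound for the Gaussian cognitive interference channel in strong interference by coupling the noise of a virtual receiver to the inputs. For all complex gains with $ab\ne1$, it shows that partial interference pre-cancellation is optimal above a threshold on the cognitive rate. For $P_2\ge1$, the threshold can be chosen independently of the powers.

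The constants in Th.~\ref{th:explicit} are not optimized, and that theorem is informative only at high SNR. Th.~\ref{th:arc} and Th.~\ref{th:open} need no high SNR, but we have not quantified the interval and the neighborhood that they provide. Capacity at low cognitive rates for general gains is not settled here.

\appendix
\section{Proof of Lemma~\ref{lem:high}}

By \eqref{eq:good}, $b|s_1|\le p|\theta|/21$. Hence
\[
Q_0\ge\frac{19}{21}\frac{p|\theta|^2}{\sigma_1^2}>0,\qquad
\frac{20}{21}\frac{xb|\theta|}{\sigma_1}\le Q_1\le\frac{22}{21}\frac{xb|\theta|}{\sigma_1}.
\]
Using \eqref{eq:good} again, $Q_0/Q_1\ge18/x$, $Q_1/Q_2\ge20/x$ and $Q_1\ge20x/p$.

Let $\ell=\sqrt{1+y^2}$ and $\varepsilon=\ell/\sqrt p=e^{-r_1/2}\le1/128$. Put $\xi=(Q_0+Q_1y)/(Q_1+Q_2y)$. Then $\xi\ge18/\sqrt p$, and $y\xi<1$ because $Q'(y)>0$. The right side of (B) and (C) satisfies
\begin{equation}\label{eq:budget}
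\mu\Big(1-\frac\nu{\nu_2}\Big)=\frac{\mu Q}{1+Q}=\frac{y(y+\xi)}{1-y\xi}\ge y^2+\xi y\ell^2\ge y^2+18\varepsilon y\ell .
\end{equation}

We now estimate the left sides. Since $c/\sqrt\nu=(s_1-x\sigma_1z)/(\sqrt p\,\sigma_1\ell)$, we have
\begin{equation}\label{eq:cbound}
\frac{xy-1}{\sqrt p\,\ell}\le\frac{|c|}{\sqrt\nu}\le\frac{xy+1}{\sqrt p\,\ell}.
\end{equation}
Thus $1/\nu=1-|c|^2/\nu\ge(x-y)^2/(p\ell^2)$. As $x\ge0.9999\sqrt p$ and $y\le\sqrt p/128$, we have $x-y\ge\sqrt p/1.01$. Consequently,
\[
\sqrt\nu\le1.01\ell,\qquad|c|\le\frac{xy+1}{x-y}=y+\frac{\ell^2}{x-y}\le y+1.01\varepsilon\ell .
\]

Next, $|u_1|^2=\sigma_1^2-\nu$ and $\nu/\sigma_1^2=c_0^2\varepsilon^2\le\varepsilon^2$, so $u_1\neq0$. Substitution in \eqref{eq:r} gives $\nu\phi_0-c=\sigma_1z/\bar u_1$. Hence
\[
|\nu\phi_0-c|\le1.01y,\qquad
\nu|\phi_0|^2=\frac{c_0^{-2}-1}{\sigma_1^2/\nu-1}\le\varepsilon^2 .
\]
We take $N=1$, which is admissible because $Q(y)>0$.

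\emph{Case $y\le1$.} Let $M=\nu+y\ell/\varepsilon$. From $\Delta=(\nu\phi_0-c)+(M-\nu)\phi_0$ we get $\nu|\Delta|^2\le4.1y^2\ell^2$. Also $Q\ge2Q_1y/\ell^2\ge39\varepsilon y/\ell^3$ and $1/g^2=\nu(1+1/Q)$. Since $\ell^2\le2$,
\[
\frac{|\Delta|^2}{g^2(M-\nu)}\le4.1\varepsilon y\ell+\frac{4.1\ell^4}{39}<\frac12 .
\]
So $T_0\ge y\ell/(2\varepsilon)$ and $\nu|\Delta|^2/T_0\le8.2\varepsilon y\ell$. Using $1-\nu/M\le\min\{1,y\ell/\varepsilon\}$, we also have
\[
(1-\nu/M)|c|^2\le y^2+2.02\varepsilon y\ell+1.03\varepsilon y\ell^3\le y^2+4.1\varepsilon y\ell .
\]
The left side of (B) is at most $y^2+12.3\varepsilon y\ell$, so (B) follows from \eqref{eq:budget}.

\emph{Case $y>1$.} By \eqref{eq:cbound}, $|c|/\sqrt\nu\ge0.9999/\sqrt2-1/256>0.7$. Let $M=|c|\sqrt\nu/\varepsilon$. Then $M\ge89\nu$ and $M|\phi_0|\le|c|$. Since $\ell\le\sqrt2y$, we have $|c|\le1.012y$ and $|c|^2\le y^2+2.1\varepsilon y\ell$. Moreover,
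\[
15\nu|c|^2/M=15\varepsilon\sqrt\nu\,|c|\le15.4\varepsilon y\ell .
\]
The left side of (C) is at most $y^2+17.5\varepsilon y\ell$, so (C) follows from \eqref{eq:budget}. \qed

\end{document}
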